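\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.8]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{A Sharp Threshold for the Acceleration of Broyden's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-secant quasi-Newton methods converge at the Chebyshev rate on symmetric linear problems. Broyden's original Type-I (``good'') method keeps a single secant equation. It is known to terminate in $2d$ steps in dimension $d$ if its matrices stay invertible, but this says nothing about the earlier steps. In this paper, we bound all its iterates independently of $d$. Let $\kappa$ be the inverse condition number and $\beta$ the mixing parameter. If $\beta\le c\sqrt\kappa$, the method with unit steps never breaks down, and $2j$ iterations almost match $j$ iterations of MINRES on every instance. In particular, it reaches accuracy $\eps$ in $O(\kappa^{-1/2}\log\frac1{\kappa\eps})$ iterations. The condition is sharp up to a constant: if $C\sqrt\kappa\le\beta\le1$, there is a strongly convex quadratic on which the method breaks down. Both results come from an exact description of two Broyden steps as one conjugate gradient step on a distorted spectral measure.
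\end{abstract}

\section{Introduction}

Many algorithms look for a point $x^*=g(x^*)$ by repeating
\[
x_{k+1}=g(x_k).
\]
Gradient descent is the standard example. On ill-conditioned problems this iteration is slow, and nonlinear acceleration tries to speed it up using the residuals $r_k=g(x_k)-x_k$ already computed.

Anderson acceleration \cite{anderson} and the multi-secant quasi-Newton methods \cite{fang} fit a linear model to many past residuals at once. With full memory and linear $g$, they are essentially Krylov methods \cite{walker}. Scieur \cite{scieur} placed them in a single framework and showed that they attain the Chebyshev rate on symmetric problems.

Broyden's method \cite{broyden} corrects its model by a rank-one matrix, and each correction generally destroys the earlier secant equations. The Krylov argument then fails. Gay \cite{gay} proved termination in $2d$ steps, but in large problems one stops long before that. Scieur \cite{scieur} points out that the rate of single-secant methods over the first iterations is unknown.

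We answer this question for the Type-I update, which is the version usually meant by ``Broyden's method''. The answer depends on the scale of the initial matrix, a parameter that plays almost no role in the multi-secant theory.

\textbf{Contributions.} We prove that the unmodified Type-I method converges at half the speed of the best Krylov method, up to an arbitrarily small loss in the exponent, when its mixing parameter is below a small multiple of $\sqrt\kappa$ (Theorem~\ref{thm:rate}). To our knowledge, this is the first accelerated rate for this method. We then prove that above a large multiple of $\sqrt\kappa$ its matrix can become singular and its iterates admit no uniform bound (Theorem~\ref{thm:break}). This range includes the usual initialization, whose first step is $x_1=g(x_0)$. We also deduce a local accelerated rate for nonlinear maps (Corollary~\ref{cor:nonlinear}).

\textbf{Paper Organization.} Section~\ref{sec:method} recalls the method and Section~\ref{sec:rate} states the results. Section~\ref{sec:krylov} develops the link with conjugate gradients, and Section~\ref{sec:previous} discusses earlier work. The longer proofs are in Appendix~\ref{sec:proofs}.

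\subsection{Notations and Assumptions}

Except in Corollary~\ref{cor:nonlinear}, we work in the setting of \cite{scieur}. The map acts on $\mathbb R^d$ and
\begin{equation}\label{eq:setting}
g(x)=G(x-x^*)+x^*,\qquad G=G^T,\qquad 0\preceq G\preceq(1-\kappa)I,\qquad 0<\kappa<1 .
\end{equation}
This covers gradient descent with step $1/L$ on a quadratic whose Hessian has its spectrum in $[\kappa L,L]$. We assume exact arithmetic and $x_0\ne x^*$.

All measures have finitely many atoms. We write $m(\varphi)=\int\varphi\,dm$, and $\lambda$ also denotes the identity function. Divided differences are written $\varphi[\lambda,z]$ and $\varphi[\lambda,z,z']$. The norm $\|\cdot\|$ is Euclidean for vectors, spectral for matrices, and the supremum over the domain for holomorphic functions.

\subsection{Residual and Rate of Convergence}

Our benchmark is the relative residual of MINRES after $j$ steps,
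\begin{equation}\label{eq:minres}
\eps_j=\min_{\deg p\le j,\ p(1)=1}\frac{\|p(G)r_0\|}{\|r_0\|}\ \le\ 2\xi^j,\qquad \xi=\frac{1-\sqrt\kappa}{1+\sqrt\kappa}.
\end{equation}
The inequality holds because a rescaled Chebyshev polynomial of degree $j$ equals $1$ at $1$ and is at most $2\xi^j$ in modulus on $[0,1-\kappa]$ \cite{golub}. For clustered spectra, $\eps_j$ can be much smaller.

\section{The Type-I Broyden Method}\label{sec:method}

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Algorithm 1: Type-I Broyden method with unit steps}\\[2pt]
\textbf{Data:} a point $x_0$. \quad \textbf{Parameter:} a mixing parameter $\beta\in(0,1]$.\\[2pt]
Set $J_0=-I/\beta$. For $k=0,1,\dots$, as long as $r_k\neq0$, compute
\[
s_k=-J_k^{-1}r_k,\qquad x_{k+1}=x_k+s_k,\qquad
J_{k+1}=J_k+\frac{(r_{k+1}-r_k-J_ks_k)s_k^T}{\|s_k\|^2}.
\]
\end{minipage}}
\end{center}

Each iteration evaluates $g$ once. The method \emph{breaks down} if $J_k$ is singular while $r_k\ne0$. After termination, all residuals are set to zero.

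It is convenient to rescale. Let $A=\beta(I-G)$, whose spectrum lies in $[\beta\kappa,\beta]$, and let $B_k=-\beta J_k$. Then
\begin{equation}\label{eq:B}
B_0=I,\qquad B_ks_k=\beta r_k=-A(x_k-x^*),\qquad B_{k+1}-A=(B_k-A)\Big(I-\frac{s_ks_k^T}{\|s_k\|^2}\Big).
\end{equation}
We put $M_k=B_k^{-1}A$ and call $\pi_k=s_k^TM_ks_k/\|s_k\|^2$ the $k$-th \emph{pivot}. The next proposition collects standard formulas; see for instance \cite{dfw}.

\begin{proposition}\label{prop:basic}
If $B_k$ is invertible and $s_k\ne0$, then $\det B_{k+1}=\pi_k\det B_k$ and
\begin{equation}\label{eq:res}
\beta\max\{\|r_k\|,\|r_{k+1}\|\}\le2\|s_k\|.
\end{equation}
If moreover $\pi_k\neq0$, then
\begin{equation}\label{eq:rec}
s_{k+1}=\frac{s_k-M_ks_k}{\pi_k},\qquad M_{k+1}=\Big(I+\frac{s_{k+1}s_k^T}{\|s_k\|^2}\Big)M_k .
\end{equation}
\end{proposition}
\begin{proof}
Let $u=s_k-M_ks_k$. The matrix $B_k^{-1}B_{k+1}=I-us_k^T/\|s_k\|^2$ has determinant $\pi_k$, and its inverse is $I+us_k^T/(\pi_k\|s_k\|^2)$. We have $\beta r_{k+1}=(B_k-A)s_k=B_ku$. Applying the inverse to $u$ gives $s_{k+1}=u/\pi_k$, and \eqref{eq:rec} follows. Finally, \eqref{eq:B} gives $\|B_k-A\|\le1$, hence \eqref{eq:res}.
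\end{proof}

\section{Rate of Convergence}\label{sec:rate}

\subsection{Accelerated Rate Below the Threshold}

\begin{theorem}\label{thm:rate}
There are absolute constants $c_0,C_0>0$ with the following property. Assume \eqref{eq:setting}, let $\eta\in(0,1)$, and let
\[
0<\beta\le c_0\,\eta\sqrt\kappa .
\]
Then all the pivots of Algorithm 1 are positive, so it never breaks down. For every $j\ge0$,
\[
\max\{\|r_{2j}\|,\|r_{2j+1}\|\}\ \le\ C_0\,\kappa^{-3/2}\,\eps_j^{\,1-\eta}\,\|r_0\|\ \le\ 2C_0\,\kappa^{-3/2}\,\xi^{(1-\eta)j}\,\|r_0\| .
\]
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The residual is therefore reduced by a factor $\eps$ within $O(\kappa^{-1/2}\log\frac1{\kappa\eps})$ iterations, in any dimension and from any starting point.

The bound does not deteriorate as $\beta\to0$. A crude lower estimate of $\kappa$ is thus enough to choose $\beta$, and the rate still adapts to the true spectrum.

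The factor two in the iteration count cannot be removed. If $r_0$ has components along $d$ distinct eigenvalues, then $\eps_d=0$, whereas the proof shows that $r_k\ne0$ for all $k<2d$.

\subsection{Breakdown Above the Threshold}

\begin{theorem}\label{thm:break}
There is an absolute constant $C_1$ with the following property. Suppose that
\[
C_1\sqrt\kappa\le\beta\le1 .
\]
Then there is an instance of \eqref{eq:setting}, of dimension at most $C_1/\beta$, on which Algorithm 1 breaks down within $C_1/\beta$ iterations. There are also instances of \eqref{eq:setting} of the same dimension on which an iterate $x_k$ with $k\le C_1/\beta$ is well defined and $\|x_k-x^*\|/\|x_0-x^*\|$ is arbitrarily large.
\end{theorem}

The proof is in Appendix~\ref{app:break}. Together, the two theorems locate the transition at $\beta\asymp\sqrt\kappa$. Theorem~\ref{thm:break} is a worst-case statement. It does not describe typical instances, nor the behavior of the method after a very large step.

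\subsection{Nonlinear Maps}

\begin{corollary}\label{cor:nonlinear}
Let $g$ be differentiable at a fixed point $x^*$, with a Jacobian $G$ as in \eqref{eq:setting}. Let $\beta\le c_0\sqrt\kappa/2$ and $0<\eps\le\kappa/8$. Restart Algorithm 1 whenever the residual norm is at most $\eps$ times its value at the last restart. If $x_0$ is close enough to $x^*$, the method never breaks down, it converges to $x^*$, and each cycle has $O(\kappa^{-1/2}\log(1/\eps))$ iterations.
\end{corollary}

The proof is in Appendix~\ref{app:nonlinear}. It uses compactness and gives no estimate of the neighborhood.

\section{Connections with Krylov Methods}\label{sec:krylov}

For small $\beta$, the even steps of Algorithm 1 are short and act as finite-difference probes. The odd steps are long and act as line searches. This section makes that picture exact.

\subsection{Conjugate Gradient}

Let $\mu$ be a probability measure with atoms $0<\lambda_1<\dots<\lambda_N$ and mean $\alpha=\mu(\lambda)$. The function
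\[
\Phi_\mu(z)=\mu\Big(\frac{\lambda}{z-\lambda}\Big)
\]
has exactly $N-1$ zeros $\gamma$, one between any two consecutive atoms. Define
\[
y_\gamma=\frac{\lambda}{\lambda-\gamma},\qquad w_\gamma=\frac1{\mu(y_\gamma^2)},\qquad b=\sum_\gamma w_\gamma,\qquad \mu^+=\frac1b\sum_\gamma w_\gamma\delta_\gamma .
\]
The map $\mu\mapsto\mu^+$ is one conjugate gradient step written on spectral measures, and $b$ is the ratio of consecutive squared residual norms. When $N=1$ we have $b=0$ and the process stops. We also set $K_{-1}=0$ and
\[
T\varphi(z)=\mu\big(\lambda\,\varphi[\lambda,z]\big),\qquad K_n(\mu)=\sup_{\deg p\le n,\ p(0)=1}\frac{1}{\mu(p^2)} .
\]
The following identities are forms of classical facts \cite{hs,rutishauser,cullum}. A proof is included in Appendix~\ref{app:cg}.

\begin{proposition}\label{prop:cg}
Let $N\ge2$ and let $\varphi$ be holomorphic near $[\lambda_1,\lambda_N]$.
\begin{enumerate}
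\item[(a)] $\lambda/\alpha-1=\sum_\gamma w_\gamma y_\gamma$ on the atoms of $\mu$.
\item[(b)] $\mu(\varphi y_\gamma)=T\varphi(\gamma)$, and $\mu(\varphi y_\gamma y_{\gamma'})=\mathbf 1_{\gamma=\gamma'}\,\varphi(\gamma)/w_\gamma+\mu\big(\lambda\,(\lambda\varphi)[\lambda,\gamma,\gamma']\big)$.
\item[(c)] $K_n(\mu)=1+K_{n-1}(\mu^+)/b$ for $0\le n<N$.
\item[(d)] $\mu(1/\lambda)=1/\alpha+b\,\mu^+(1/\lambda)$, and $\sum_i1/\lambda_i=\sum_\gamma1/\gamma+\mu(1/\lambda)$.
\item[(e)] $\alpha/\Phi_\mu(z)=z-\alpha-\alpha b\,(1+\Phi_{\mu^+}(z))$.
\end{enumerate}
Conversely, any $\alpha,b>0$ and any probability measure $\mu^+$ with $N-1$ positive atoms arise from a unique $\mu$, which depends continuously on them.
\end{proposition}

\subsection{Two Broyden Steps}

Suppose that $s_k=\sum_iv_i\neq0$, where $M_kv_i=\lambda_iv_i$ and the $\lambda_i\in(0,1)$ are distinct. We let a function $\varphi$ stand for the vector $\sum_i\varphi(\lambda_i)v_i$. Then $s_k$ is the constant $1$, and $M_k$ is multiplication by $\lambda$. Let $W(\varphi,\chi)$ be a fixed positive multiple of the Euclidean inner product. Throughout the paper we write
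\[
q(\lambda)=1-\lambda .
\]
Assume that $\pi_k=W(\lambda,1)/W(1,1)$ is nonzero, and define
\begin{equation}\label{eq:LXi}
L(\varphi)=\frac{W(\lambda\varphi,1)}{W(\lambda,1)},\qquad \Xi\varphi=q\,(L(\varphi)-\varphi),\qquad
\mu(\varphi)=\frac{W(q\varphi,1)}{W(1,1)}+\pi_k\frac{W(q\varphi,q)}{W(q,q)} .
\end{equation}
We have $\Xi1=0$ and $\mu(1)=1$. At this point $\mu$ may be a signed measure.

\begin{proposition}\label{prop:two}
Let $\alpha=\mu(\lambda)$. Then $\pi_{k+1}=\alpha/\pi_k$. If $\alpha\neq0$, then
\[
s_{k+2}=\Xi\lambda/\alpha,\qquad\text{and}\qquad M_{k+2}\,\Xi\varphi=\Xi(\lambda\varphi)\quad\text{whenever }\mu(\lambda\varphi)=0 .
\]
\end{proposition}
\begin{proof}
By \eqref{eq:rec}, $s_{k+1}=q/\pi_k$ and $M_{k+1}\varphi=\lambda\varphi+qL(\varphi)=\varphi+\Xi\varphi$. Therefore
\[
\frac{s_{k+1}^TM_{k+1}\varphi}{\|s_{k+1}\|^2}=\pi_k\frac{W(\lambda\varphi,q)}{W(q,q)}+\pi_kL(\varphi)=\mu(\lambda\varphi/q).
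\]
This gives $\pi_{k+1}=\alpha/\pi_k$ and $s_{k+2}=-\Xi q/\alpha=\Xi\lambda/\alpha$. It also gives
\[
M_{k+2}(q\varphi)=q\varphi+\Xi(q\varphi)+\mu(\lambda\varphi)\,s_{k+2}.
\]
In particular $M_{k+2}q=q$. If $\mu(\lambda\varphi)=0$, we obtain $M_{k+2}\Xi\varphi=\Xi\varphi-\Xi(q\varphi)=\Xi(\lambda\varphi)$.
\end{proof}

If $\mu$ is positive, the new eigenvalues are the atoms of $\mu^+$. They are real and interlace the old ones, although $M_{k+2}$ is not symmetric. The difficulty is to keep $\mu$ positive, because the eigenvectors are no longer orthogonal.

\subsection{Size of the Distortion}

We control the Gram matrix of the eigenvectors through two holomorphic functions. Fix $\Lambda,\tau>0$ with $\Lambda+\tau<1$. Let $\Omega$ and $\Omega'$ be the open complex neighborhoods of $[0,\Lambda]$ of radii $\tau$ and $\tau/2$.

A \emph{state} is a triple $(m,f,h)$, where
\begin{itemize}
\item $m$ is a probability measure on $(0,\Lambda]$, with atoms $\lambda_i$ and weights $m^{i}$;
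\item $f$ is holomorphic on $\Omega$, and $f(0)=1$;
\item $h$ is holomorphic on $\Omega\times\Omega'$ and symmetric on $\Omega'\times\Omega'$.
\end{itemize}
Both functions are real at real points. We write $t=h(0,0)$ and $S=1+t$. The state \emph{represents} step $k$ with scale $\rho>0$ if $s_k=\sum_iv_i$, with $M_kv_i=\lambda_iv_i$ and
\[
v_i^Tv_l=\rho\Big(\mathbf 1_{i=l}\,m^{i}f(\lambda_i)+m^{i}m^{l}\,\frac{h(\lambda_i,\lambda_l)}{q(\lambda_i)q(\lambda_l)}\Big).
\]
Step $0$ is represented by $(m,1,0)$ with scale $\|s_0\|^2$, where $m$ is the spectral measure of $A$ at $s_0/\|s_0\|$.

For any state, define
\[
P_\chi(z)=f(z)\chi(z)+\frac{m\big(h(z,\cdot)\chi/q\big)}{q(z)},\qquad W(\varphi,\chi)=m(\varphi P_\chi),\qquad \pi=\frac{W(\lambda,1)}{W(1,1)} .
\]
If the state represents a step, then $\rho W$ is the Euclidean inner product. The measure in \eqref{eq:LXi} is
\begin{equation}\label{eq:R}
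\mu=Rm,\qquad R=q\Big(\frac{P_1}{W(1,1)}+\pi\frac{P_q}{W(q,q)}\Big).
\end{equation}
We call $R$ the \emph{distortion}. With $T$ the operator attached to this $\mu$, put
\[
F=\frac{q^2f}{R},\qquad \ell(z)=1+\frac{z\,T(P_1/R)(z)}{W(\lambda,1)},\qquad U\varphi=\mu(\varphi)\,\ell-T\varphi ,
\]
and
\begin{equation}\label{eq:H}
\begin{split}
H(z,z')={}&\ell(z)\ell(z')\mu(F)-\ell(z)\,TF(z')-\ell(z')\,TF(z)\\
&+\mu\big(\lambda\,(\lambda F)[\lambda,z,z']\big)+(U\otimes U)\Big(\frac{h}{R\otimes R}\Big)(z,z').
\end{split}
\end{equation}
Here $(R\otimes R)(z,z')=R(z)R(z')$, and $U\otimes U$ applies $U$ in each variable. Finally, set
\begin{equation}\label{eq:update}
f^+=R(0)F,\qquad \hat h=\frac{(q\otimes q)H}{H(0,0)} .
\end{equation}

\begin{proposition}\label{prop:step}
For each $D\ge1$ there is $\eps_D>0$ with the following property. Consider a state such that
\[
\Lambda\le D\tau,\qquad \Re f\ge1/D,\qquad \|f\|\le D,\qquad t\ge0,\qquad \|h-t\|\le\zeta t ,
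\]
where $\zeta\ge0$. Put $a=m(\lambda)/\tau$ and $\theta=\tau+\zeta+\|f-1\|/S$, and assume $\tau,\zeta,a\le\eps_D$.

Then the quantities above are well defined, $\pi>0$, and $\mu$ is a probability measure. With constants depending only on $D$, we have $W(1,1)\asymp S$, $|R|\asymp1$ on $\Omega$, and
\begin{align}
\frac1{f^+}&=\frac1S\Big(\frac1q+\frac{t}{q^2f}\Big)\big(1+O(\zeta+a\tau)\big)&&\text{on }\Omega,\label{eq:estf}\\
\hat h&=1+O(\tau^2+a\theta)&&\text{on }\Omega\times\Omega',\label{eq:esth}\\
\log R&=O(\theta\Lambda/\tau)&&\text{on }[0,\Lambda].\label{eq:estR}
\end{align}
Suppose also that the state represents step $k$ with scale $\rho$. Then $\pi_k,\pi_{k+1}>0$. If $m$ has one atom, then $s_{k+2}=0$. Otherwise $(\mu^+,f^+,t^+\hat h)$ represents step $k+2$ with scale $\rho^+$, where
\begin{equation}\label{eq:scalars}
t^+=b\Big(1+\frac t{R(0)}\Big),\qquad \rho^+=\frac{\rho\,b}{R(0)} .
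\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:step}.

Formula \eqref{eq:estf} explains the threshold. Up to small errors, $1/f$ is a weighted average of the functions $(1-\lambda)^{-2i}$, where $i$ is the age of a past double step. Chebyshev convergence makes the weights decay after about $\kappa^{-1/2}$ double steps. If $\beta\ll\sqrt\kappa$, the average is therefore almost constant on the spectrum. If $\beta\gg\sqrt\kappa$, a suitable history turns $f$ into almost a step function, and this can produce a negative pivot.

\section{Comparison with Previous Work}\label{sec:previous}

\textbf{Finite termination.} Gay's theorem \cite{gay} was refined by Gerber and Luk \cite{gerber}. O'Leary \cite{oleary} explained it by showing that a new orthogonality condition appears every second step. The idea of grouping steps in pairs comes from these works. Their arguments are algebraic and do not bound the residuals before termination.

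\textbf{Local and superlinear theory.} The classical analysis \cite{bdm}, its Hilbert space version \cite{griewank}, and the explicit rates of Lin, Ye and Zhang \cite{lin} start from a good approximation of the Jacobian. No multiple of the identity is such an approximation for an ill-conditioned problem. Mor\'e and Trangenstein \cite{more} damp the update to keep it invertible, and obtain global superlinear convergence on linear systems. Their argument uses a Frobenius norm, which grows with the dimension. Theorem~\ref{thm:rate} needs neither a good initial matrix nor damping.

\textbf{Methods equivalent to Krylov methods.} Chebyshev rates are known for multi-secant updates \cite{scieur,slpb}. Rank-one methods related to GMRES have also been obtained by changing the update \cite{eirola,vuik}. These results rely on keeping the old secant equations. Theorem~\ref{thm:rate} shows that below the threshold, giving them up costs essentially a factor two in the exponent. Theorem~\ref{thm:break} shows that above the threshold the method may not even be well defined.

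\begin{thebibliography}{99}\small
\bibitem{anderson} D.~G. Anderson. Iterative procedures for nonlinear integral equations. \emph{J. ACM}, 12, 1965.
\bibitem{broyden} C.~G. Broyden. A class of methods for solving nonlinear simultaneous equations. \emph{Math. Comp.}, 19, 1965.
\bibitem{bdm} C.~G. Broyden, J.~E. Dennis, and J.~J. Mor\'e. On the local and superlinear convergence of quasi-Newton methods. \emph{J. Inst. Math. Appl.}, 12, 1973.
\bibitem{cullum} J. Cullum and A. Greenbaum. Relations between Galerkin and norm-minimizing iterative methods for solving linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 17, 1996.
\bibitem{dfw} P. Deuflhard, R. Freund, and A. Walter. Fast secant methods for the iterative solution of large nonsymmetric linear systems. \emph{IMPACT Comput. Sci. Engrg.}, 2, 1990.
\bibitem{eirola} T. Eirola and O. Nevanlinna. Accelerating with rank-one updates. \emph{Linear Algebra Appl.}, 121, 1989.
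\bibitem{fang} H. Fang and Y. Saad. Two classes of multisecant methods for nonlinear acceleration. \emph{Numer. Linear Algebra Appl.}, 16, 2009.
\bibitem{gay} D.~M. Gay. Some convergence properties of Broyden's method. \emph{SIAM J. Numer. Anal.}, 16, 1979.
\bibitem{gerber} R.~R. Gerber and F.~T. Luk. A generalized Broyden's method for solving simultaneous linear equations. \emph{SIAM J. Numer. Anal.}, 18, 1981.
\bibitem{golub} G.~H. Golub and R.~S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. \emph{Numer. Math.}, 3, 1961.
\bibitem{griewank} A. Griewank. The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. \emph{SIAM J. Numer. Anal.}, 24, 1987.
\bibitem{hs} M.~R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.
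\bibitem{lin} D. Lin, H. Ye, and Z. Zhang. Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974, 2021.
\bibitem{more} J.~J. Mor\'e and J.~A. Trangenstein. On the global convergence of Broyden's method. \emph{Math. Comp.}, 30, 1976.
\bibitem{oleary} D.~P. O'Leary. Why Broyden's nonsymmetric method terminates on linear equations. \emph{SIAM J. Optim.}, 5, 1995.
\bibitem{rutishauser} H. Rutishauser. Der Quotienten-Differenzen-Algorithmus. \emph{Z. Angew. Math. Phys.}, 5, 1954.
\bibitem{scieur} D. Scieur. Generalized framework for nonlinear acceleration. arXiv:1903.08764, 2019.
\bibitem{slpb} D. Scieur, L. Liu, T. Pumir, and N. Boumal. Generalization of quasi-Newton methods: application to robust symmetric multisecant updates. arXiv:2011.03358, 2020.
\bibitem{vuik} C. Vuik and H.~A. van der Vorst. A comparison of some GMRES-like methods. \emph{Linear Algebra Appl.}, 160, 1992.
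\bibitem{walker} H.~F. Walker and P. Ni. Anderson acceleration for fixed-point iterations. \emph{SIAM J. Numer. Anal.}, 49, 2011.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:cg}}\label{app:cg}

We have $\mu(y_\gamma)=0$. Partial fractions then give
\begin{equation}\label{eq:orth}
\mu(y_\gamma y_{\gamma'})=\gamma\,\mu\Big(\frac{\lambda}{(\lambda-\gamma)(\lambda-\gamma')}\Big)=\frac{\mathbf 1_{\gamma=\gamma'}}{w_\gamma}.
\end{equation}
So $1$ and the $y_\gamma$ form an orthogonal basis of $L^2(\mu)$.

(a) Since $\lambda y_\gamma=\lambda+\gamma y_\gamma$, we have $\mu(\lambda y_\gamma)=\alpha$. Now expand $\lambda$ in the basis.

(b) The first identity follows by subtracting $\varphi(\gamma)\mu(y_\gamma)=0$. For the second, put $\psi=\lambda\varphi$ and write
\[
\psi(\lambda)=\psi(\gamma)+\psi[\gamma,\gamma'](\lambda-\gamma)+\psi[\lambda,\gamma,\gamma'](\lambda-\gamma)(\lambda-\gamma').
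\]
Multiply by $\lambda/((\lambda-\gamma)(\lambda-\gamma'))$, integrate, and use \eqref{eq:orth}.

(c) The operator $T$ kills constants and lowers the degree of every other polynomial by exactly one. So $p\mapsto(\mu(p),Tp)$ is a bijection from polynomials of degree at most $n$ onto pairs made of a scalar and a polynomial of degree at most $n-1$. By (b) and the definition of $T$,
\[
\mu(p^2)=\mu(p)^2+b\,\mu^+\big((Tp)^2\big),\qquad p(0)=\mu(p)-Tp(0).
\]
Maximizing $p(0)^2/\mu(p^2)$ with the Cauchy--Schwarz inequality gives (c).

(d) Divide (a) by $\lambda$ and integrate, using $\mu(1/(\lambda-\gamma))=-1/\gamma$. For the second identity, take the logarithmic derivative at $0$ of $\Phi_\mu(z)=\alpha\prod_\gamma(z-\gamma)/\prod_i(z-\lambda_i)$.

(e) By \eqref{eq:orth}, both sides have simple poles at the points $\gamma$, with residues $-\alpha\gamma w_\gamma$. Both are $z+O(1)$ at infinity and equal $-\alpha$ at $0$. Hence they coincide.

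For the converse, let $\Psi$ be the right-hand side of (e). On each real interval delimited by its poles it increases from $-\infty$ to $+\infty$, and $\Psi(0)=-\alpha<0$. It therefore has $N$ simple positive zeros $\lambda_i$, and $\alpha/\Psi=\sum_ic_i/(z-\lambda_i)$ with $c_i>0$. The behavior at $0$ and at infinity gives $\sum c_i/\lambda_i=1$ and $\sum c_i=\alpha$. The required measure is $\sum_i(c_i/\lambda_i)\delta_{\lambda_i}$. \qed

\subsection{Proof of Proposition \ref{prop:step}}\label{app:step}

\textbf{Divided differences.} Let $\varphi$ be bounded and holomorphic on $\Omega$ or on $\Omega'$, let $\lambda\in[0,\Lambda]$, and let $c$ be any constant. The maximum principle gives, on the same domain,
\begin{equation}\label{eq:dd}
|\varphi[\lambda,z]|\le4\|\varphi-c\|/\tau .
\end{equation}
If the domain is $\Omega$, a second application gives $|\varphi[\lambda,z,z']|\le16\|\varphi\|/\tau^2$ on $\Omega\times\Omega'$.

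\textbf{The distortion.} On $\Omega$ we have $z=O(\tau)$. For $\eps_D$ small, the real part and the modulus of $f+t/q$ are both of order $S$. Since $m(1/q)=1+O(a\tau)$,
\[
P_1=(f+t/q)\big(1+O(\zeta+a\tau)\big),\qquad P_q=(f+t/q)\big(1+O(\zeta+\tau)\big).
\]
Thus $W(1,1)\asymp W(q,q)\asymp S$ and $\pi\asymp a\tau$, and these numbers are positive. By \eqref{eq:R},
\begin{equation}\label{eq:RP}
R=\frac{qP_1}{W(1,1)}\big(1+O(a\tau)\big).
\end{equation}
So $|R|\asymp1$ on $\Omega$ and $R>0$ on $[0,\Lambda]$. Since $m(R)=1$, the measure $\mu$ is a probability measure, and $\alpha\asymp a\tau$. In particular, \eqref{eq:dd} gives $\|T\varphi\|=O(a)\|\varphi-c\|$. Moreover,
\[
\frac R{R(0)}=\frac{qf+t}{S}\big(1+O(\zeta+a\tau)\big)=1+O(\theta).
\]
The first equality is \eqref{eq:estf}, because $1/f^+=R/(R(0)q^2f)$. The second and \eqref{eq:dd} show that $R$ varies by $O(\theta\Lambda/\tau)$ on $[0,\Lambda]$. Together with $m(R)=1$, this proves \eqref{eq:estR}.

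\textbf{The kernel.} By \eqref{eq:RP}, $P_1/R=W(1,1)\,(1+z+O(\tau^2+a\tau))$. Since $T\lambda=\alpha$,
\[
T(P_1/R)=W(1,1)\,\alpha\,(1+O(\tau+a)),\qquad W(\lambda,1)=\mu(\lambda P_1/R)=W(1,1)\,\alpha\,(1+O(\tau)).
\]
Hence $q\ell=1+O(\tau^2+a\tau)$.

Both $F$ and $h/(R\otimes R)$ are within $O(S\theta)$ of a constant. Expand $U\otimes U$ in \eqref{eq:H}. Every term containing $T$ is then $O(aS\theta)$. So is the term with the second divided difference, because $\lambda F$ is within $O(\tau S\theta)$ of a linear function. The remaining terms add up to
\[
(\ell\otimes\ell)\big(m(q^2f)+(m\otimes m)(h)\big)=(\ell\otimes\ell)\,W(q,q).
\]
Therefore $(q\otimes q)H=W(q,q)(1+O(\tau^2+a\theta))$, which proves \eqref{eq:esth}.

\textbf{The next state.} Suppose that the state represents step $k$. By Proposition~\ref{prop:two}, both pivots are positive. If $m$ has one atom, then $\lambda$ is constant on its support, so $s_{k+2}=\Xi\lambda/\alpha=0$.

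Otherwise, Proposition~\ref{prop:cg}(a) gives $s_{k+2}=\sum_\gamma v_\gamma$ with $v_\gamma=w_\gamma\Xi y_\gamma$. The function $\varphi=1/(\lambda-\gamma)$ satisfies $\mu(\lambda\varphi)=0$ and $\lambda\varphi=y_\gamma=1+\gamma\varphi$. So Proposition~\ref{prop:two} gives $M_{k+2}v_\gamma=\gamma v_\gamma$.

Next, $W(y_\gamma,1)=\mu(y_\gamma P_1/R)=T(P_1/R)(\gamma)$. With $\lambda y_\gamma=\lambda+\gamma y_\gamma$, this shows that $L(y_\gamma)=\ell(\gamma)$. Thus $\Xi y_\gamma=q(\ell(\gamma)-y_\gamma)$, and Proposition~\ref{prop:cg}(b) yields
\[
v_\gamma^Tv_{\gamma'}=\rho\big(\mathbf 1_{\gamma=\gamma'}\,w_\gamma F(\gamma)+w_\gamma w_{\gamma'}H(\gamma,\gamma')\big).
\]
This is the representation by $(\mu^+,\,f^+,\,bR(0)(q\otimes q)H)$ with scale $\rho b/R(0)$.

Finally, $\ell(0)=1$, $U\varphi(0)=\varphi(0)$ and $(\lambda F)[\lambda,0,0]=F[\lambda,0]$. Hence $H(0,0)=1/R(0)+t/R(0)^2$, which gives the value of $t^+$. \qed

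\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Scale the problem so that $\|s_0\|=1$. Take
\[
D=2,\qquad \Lambda=\beta,\qquad n=\lceil\kappa^{-1/2}\rceil,\qquad \tau=c_1/n,\qquad a_0=\beta/\tau\le2c_0\eta/c_1 .
\]
We choose the absolute constant $c_1$ small first, and then $c_0$ much smaller. So $a_0/\eta$ is as small as we wish, and $a\le a_0$ for every state.

Let $(m_j,f_j,h_j)$ and $\rho_j$ be the states and scales that Proposition~\ref{prop:step} produces for the steps $2j$, until termination. By interlacing, each $m_j$ is supported in $[\beta\kappa,\beta]$ and has one atom fewer than the previous one. Put $p_j=1/S_j$ and $u_j=\|1/f_j-1\|$. Put $\zeta_j=\|h_j/t_j-1\|$ for $j\ge1$, and $\zeta_0=0$.

\textbf{Step 1: a recursion for the error.} Suppose that $u_j\le1/4$ and $\zeta_j\le\eps_D$. Then Proposition~\ref{prop:step} applies, and $\|f_j-1\|\le2u_j$. For an absolute constant $C\ge1$,
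\begin{equation}\label{eq:uz}
u_{j+1}\le(1-p_j)u_j+C(\tau+\zeta_j),\qquad \zeta_{j+1}\le C\tau+Ca_0(\zeta_j+p_ju_j).
\end{equation}
Let $E_j=u_j+2C\zeta_j$. If $a_0\le1/(4C^2)$, then
\begin{equation}\label{eq:E}
E_{j+1}\le(1-p_j/4)E_j+3C^2\tau,\qquad E_0=0.
\end{equation}
Let $e_0=\min\{1/4,\eps_D\}$. We show by induction that $E_j\le e_0$ for all $j$. Assume that this holds up to index $j$.

\textbf{Step 2: comparison with MINRES.} For $l\le j$, let $\delta_l=\max_{[0,\Lambda]}|\log R_l|$. By \eqref{eq:estR}, $\delta_l=O(a_0(\tau+\zeta_l+p_l))$. In particular $R_l(0)\in[1/2,2]$. Define
\[
\Gamma_0=0,\qquad \Gamma_{l+1}=\Gamma_l+R_l(0)/\rho_l .
\]
By \eqref{eq:scalars}, $\Gamma_l=t_l/\rho_l$. Hence
\begin{equation}\label{eq:Gp}
\frac{S_l}2\le\rho_l\Gamma_{l+1}\le2S_l,\qquad \frac{p_l}2\le1-\frac{\Gamma_l}{\Gamma_{l+1}}\le2p_l .
\end{equation}

Let $0\le i<k\le j+1$, and let all sums run over $i\le l<k$. By \eqref{eq:Gp}, $\sum p_l\le1+2\log(\Gamma_k/\Gamma_{i+1})$. By \eqref{eq:uz}, $\zeta_{l+1}\le C\tau+(\zeta_l+p_l)/2$, so $\sum\zeta_l\le2\zeta_i+2C(k-i)\tau+\sum p_l$. Therefore
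\begin{equation}\label{eq:Delta}
\Delta_{ik}:=\sum\delta_l=O(a_0)\Big(1+\frac{k-i}n+\log\frac{\Gamma_k}{\Gamma_{i+1}}\Big).
\end{equation}

Replacing $m_l$ by $\mu_l=R_lm_l$ changes each $K_\nu$ by a factor at most $e^{\delta_l}$. Proposition~\ref{prop:cg}(c) and \eqref{eq:scalars} give
\[
\frac{R_l(0)K_\nu(\mu_l)}{\rho_l}=\Gamma_{l+1}-\Gamma_l+\frac{K_{\nu-1}(m_{l+1})}{\rho_{l+1}},
\]
where the last term is absent when $\nu=0$. Iterating, we obtain
\begin{equation}\label{eq:compare}
e^{-2\Delta_{ik}}(\Gamma_k-\Gamma_i)\le\frac{K_{k-i-1}(m_i)}{\rho_i}\le e^{2\Delta_{ik}}(\Gamma_k-\Gamma_i).
\end{equation}

\textbf{Step 3: $\Gamma$ doubles every $n$ indices.} We claim that
\begin{equation}\label{eq:double}
\Gamma_{k+n}\ge2\Gamma_k\qquad\text{whenever }k+n\le j+1 .
\end{equation}
Suppose that $k\ge1$ is the first index where this fails. Let $i<k$ be the largest index with $\Gamma_i\le\Gamma_k/2$. The minimality of $k$ gives $k-i\le n$, and we have $\Gamma_{k+n}<4\Gamma_{i+1}$. So $\Delta_{i,k+n}\le1/8$ by \eqref{eq:Delta}.

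Multiplying a polynomial by the rescaled Chebyshev polynomial of degree $n$ shows that
\[
K_{\nu+n}(m_i)\ge\tfrac14\xi^{-2n}K_\nu(m_i)\ge\tfrac14e^4K_\nu(m_i).
\]
Using \eqref{eq:compare} twice, we get
\[
\Gamma_{k+n}-\Gamma_i\ge\tfrac14e^{4-1/2}(\Gamma_k-\Gamma_i)\ge\tfrac18e^{7/2}\,\Gamma_k>2\Gamma_k ,
\]
a contradiction.

By \eqref{eq:double} and \eqref{eq:Gp}, any $n$ consecutive values among $p_0,\dots,p_j$ sum to at least $1/4$. Unrolling \eqref{eq:E} gives
\[
E_{j+1}\le3C^2\tau\sum_{\nu\ge0}e^{-\lfloor\nu/n\rfloor/16}\le51C^2c_1\le e_0
\]
for $c_1$ small. This completes the induction. In particular, all the pivots are positive.

\textbf{Step 4: a bound on $S_j$.} Let $i$ be the largest index with $\Gamma_i\le\Gamma_{j+1}/2$. As in Step 3, $j+1-i\le n$ and $\Delta_{i,j+1}\le1/8$. Proposition~\ref{prop:cg}(d) gives
\[
\rho_l\,m_l(1/\lambda)\ge e^{-2\delta_l}\rho_{l+1}\,m_{l+1}(1/\lambda).
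\]
Since the measures are supported in $[\beta\kappa,\beta]$, it follows that $\rho_l\ge\kappa\rho_j/2$ for $i\le l\le j$. Thus
\[
S_j\le2\rho_j\Gamma_{j+1}\le4\rho_j(\Gamma_{j+1}-\Gamma_i)\le16n/\kappa=O(\kappa^{-3/2}).
\]

\textbf{Step 5: conclusion.} We have $K_j(m_0)=\eps_j^{-2}$ and $\Gamma_1\in[1/2,2]$. By \eqref{eq:double}, $\lfloor j/n\rfloor\le\log_2(\Gamma_{j+1}/\Gamma_1)$. For $c_0$ small, \eqref{eq:Delta} then gives
\[
2\Delta_{0,j+1}\le1+\eta\log(\Gamma_{j+1}/\Gamma_1).
\]
By \eqref{eq:compare}, $\eps_j^{-2}=O(\Gamma_{j+1}^{1+\eta})$, and hence $1/\Gamma_{j+1}=O(\eps_j^{2(1-\eta)})$. Finally, by \eqref{eq:Gp} and Step 4,
\[
\|s_{2j}\|^2=O(\rho_jS_j)=O(S_j^2/\Gamma_{j+1})=O\big(\kappa^{-3}\eps_j^{2(1-\eta)}\big).
\]
The theorem follows from \eqref{eq:res}, \eqref{eq:minres} and $s_0=\beta r_0$. \qed

\subsection{Proof of Theorem \ref{thm:break}}\label{app:break}

We first find a state with three atoms that leads to a negative pivot. We then reach that state from a symmetric problem with spectrum in $[cn^{-3},Cn^{-1}]$, for every large integer $n$. A continuity argument produces a zero pivot.

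\textbf{Step 1: a bad state.} For a measure $m$ and a function $f$ of a variable $x$, define
\[
W_*(\varphi,\chi)=m(f\varphi\chi)+m(\varphi)m(\chi),\qquad L_*(\varphi)=\frac{W_*(x\varphi,1)}{W_*(x,1)},
\]
and put $\varphi_1=x-L_*(x)$ and $\varphi_2=x\varphi_1-L_*(x\varphi_1)$.

Take the atoms $x=(0,9,10)$, the weights $(2,5,1)/8$ and the values $f=(1,1,0)$. Then $L_*(\varphi)=0.9\,\varphi(9)+0.1\,\varphi(10)$, so
\[
\varphi_1=(-9.1,\,-0.1,\,0.9),\qquad \varphi_2=(-0.09,\,-0.99,\,8.91),
\]
and
\begin{equation}\label{eq:neg}
W_*(\varphi_1,\varphi_2)=\frac{2.133}{8}-\frac{17.8\cdot3.78}{64}<0 .
\end{equation}
The sign is stable under small perturbations and does not change when $x$ is multiplied by a positive constant. We can therefore fix a small $x_1>0$ and a large $X\ge3$ such that $W_*(\varphi_1,\varphi_2)<0$ for the atoms $(x_1X,9X,10X)$, the same weights, and
\[
f=f_*(x)=\frac{1+w}{1+we^x},\qquad w=e^{-9.5X}.
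\]

\textbf{Step 2: a prescribed history.} Let $\eps>0$ be small and $n$ large. Set
\[
\tau=\frac1{2n},\qquad \Lambda=11X\tau,\qquad D=e^{12X},\qquad J=n+2 .
\]
Let $m_J$ have the atoms $\tau X(x_1,9,10)$ and the weights $(2,5,1)/8$. We look for a run whose states end with $m_J$ and have
\[
t_0=0,\qquad t_1=\dots=t_n=n/\eps,\qquad t_{n+1}=w,\qquad t_J=1 .
\]
The measures are easiest to construct backwards, while the distortions are determined forwards. We reconcile the two with a fixed point argument.

Let $C_2\ge1$ be a constant depending only on $D$, specified below. Put $\delta_j=C_2\tau$ for $j\le n$, and $\delta_{n+1}=C_2$. Let $\mathcal R$ be the set of tuples $(R_0,\dots,R_{n+1})$ of real $(C_2/\tau)$-Lipschitz functions on $[0,\Lambda]$ with $e^{-\delta_j}\le R_j\le e^{\delta_j}$. This set is convex, and it is compact for uniform convergence.

\emph{Backward pass.} Given a tuple in $\mathcal R$, set
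\[
b_j=\frac{t_{j+1}}{1+t_j/R_j(0)},\qquad \alpha_j=\frac{\eps\tau}{1+b_j}.
\]
For $j=J-1,\dots,0$, let $\mu_j$ be the measure that the converse in Proposition~\ref{prop:cg} associates with $(\alpha_j,b_j,m_{j+1})$. Let $m_j$ be $\mu_j/R_j$, normalized to have mass one.

We check by backward induction that $m_j$ is supported in $(0,\Lambda)$ and that $\Phi_{m_j}(\Lambda)\le10$. This holds for $j=J$. If it holds for $j+1$, the right-hand side of Proposition~\ref{prop:cg}(e) at $z=\Lambda$ is at least $\Lambda-11\eps\tau\ge\Lambda/2$. So all the atoms of $\mu_j$ are below $\Lambda$, and $\Phi_{m_j}(\Lambda)\le2e^{2C_2}\eps\tau/\Lambda\le10$ for $\eps$ small. We also have
\[
a_j:=m_j(\lambda)/\tau\le e^{2C_2}\eps .
\]

\emph{Forward pass.} Start from $f_0=1$ and $h_0=0$. For each state $(m_j,f_j,h_j)$, let $\widetilde R_j$ be its distortion \eqref{eq:R}, and use \eqref{eq:update} to define $f_{j+1}=f^+$ and $h_{j+1}=t_{j+1}\hat h$. The estimates of Proposition~\ref{prop:step} hold whether or not the state represents a step.

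Write $z=\tau x$, and define $\zeta_j$ as in Appendix~\ref{app:rate}. For $\eps$ small and $n$ large, we claim that on $\Omega$
\begin{align}
\zeta_j&\le\tau,& 1/f_j&=e^{(j-1)x/n}\,(1+O(\eps+\tau))\qquad(1\le j\le n+1),\label{eq:hist}\\
\zeta_J&=O(\eps+\tau),& f_J&=f_*(x)\,(1+O(\eps+\tau)).\label{eq:last}
\end{align}
On $\Omega$ we have $|\operatorname{Im}x|<1$ and $-1<\Re x<11X+1$. So \eqref{eq:hist} implies the hypotheses of Proposition~\ref{prop:step} with our $D$, and we may argue by induction.

We have $\theta_j\le3\tau$ for $j\le n$, because $f_0=1$ and $1/S_j\le2\eps\tau$ for $1\le j\le n$. Then \eqref{eq:esth} gives $\zeta_{j+1}=O(\tau^2+\eps\tau)$, which is at most $\tau$. By \eqref{eq:estf}, $1/f_1=1+O(\tau)$ and
\[
\frac1{f_{j+1}}=\frac{1+O(\tau^2+\eps\tau)}{q^2f_j}\qquad(1\le j\le n).
\]
Since $q^{-2}=e^{x/n}(1+O(\tau^2))$, multiplying these factors proves \eqref{eq:hist}. One more application of the proposition, with $t=w$ and $\theta\le D+3$, proves \eqref{eq:last}.

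By \eqref{eq:estR}, the bound $|\widetilde R_j|\asymp1$ and Cauchy's estimate, the tuple $(\widetilde R_j)$ lies in $\mathcal R$ once $C_2$ exceeds a constant depending only on $D$. We fix $C_2$ in this way, then $\eps$, and then take $n$ large.

\emph{Fixed point.} Every operation above is continuous. By Schauder's theorem, the map $(R_j)\mapsto(\widetilde R_j)$ has a fixed point in $\mathcal R$. At this fixed point, $R_jm_j$ is a probability measure proportional to $\mu_j$, so it equals $\mu_j$.

Let $A$ be the diagonal matrix of the atoms of $m_0$. Choose $x_0$ so that the entries of $s_0$ are the square roots of the weights of $m_0$. By Proposition~\ref{prop:step} and the choice of $b_j$, the state $(m_j,f_j,h_j)$ represents step $2j$ of the iteration \eqref{eq:B}, for every $j\le J$.

\textbf{Step 3: a negative pivot.} Apply Proposition~\ref{prop:two} at step $2J$, and let $\eps,\tau\to0$. On the three atoms, \eqref{eq:last} gives $W\to W_*$. Also $q\to1$, and $\pi_{2J}$ is positive and $O(\tau)$. Thus $\mu\to W_*(\cdot,1)/W_*(1,1)$, which is a positive measure. Hence $\pi_{2J+1}>0$.

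With $c=\mu(\lambda^2)/\alpha$, Proposition~\ref{prop:two} gives
\[
s_{2J+2}=\Xi(\lambda-c)/\alpha,\qquad M_{2J+2}\,s_{2J+2}=\Xi\big(\lambda(\lambda-c)\big)/\alpha .
\]
Since $c/\tau\to L_*(x)$, we have $\Xi(\lambda-c)/\tau\to-\varphi_1$ and $\Xi(\lambda(\lambda-c))/\tau^2\to-\varphi_2$. By Step 1, we can fix $\eps$ so that
\[
\pi_{2J+2}<0\qquad\text{for all large }n .
\]
From now on, all constants are absolute.

\textbf{Step 4: the smallest eigenvalue.} For $j\ge1$ we have $b_j\le e^{\delta_j}$ and $1/\alpha_j=O(n)$. Also $b_0=O(n)$, $1/\alpha_0=O(n^2)$ and $\sum_j\delta_j=O(1)$. By Proposition~\ref{prop:cg}(d),
\[
\mu_j(1/\lambda)=1/\alpha_j+b_j\,m_{j+1}(1/\lambda),\qquad\text{while}\qquad m_j(1/\lambda)\le e^{2\delta_j}\mu_j(1/\lambda).
\]
So $\mu_j(1/\lambda)=O(n^2)$ for $j\ge1$, and $\mu_0(1/\lambda)=O(n^3)$. The second identity in (d) now gives
\[
\operatorname{Trace}A^{-1}=O(n)+\sum_{j<J}\mu_j(1/\lambda)=O(n^3).
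\]
The spectrum of $A$ therefore lies in $[cn^{-3},Cn^{-1}]$, for absolute constants $c,C>0$.

\textbf{Step 5: from a negative pivot to breakdown.} Let $k=2J+2$. Append $k$ new distinct eigenvalues from the same interval to $A$, and give $x_0-x^*$ small nonzero components along them. By continuity, the signs of $\pi_0,\dots,\pi_k$ do not change. The dimension is $O(n)$.

Now run \eqref{eq:B} on $\sigma A$ from the same point, for $\sigma\in(0,1]$. By \eqref{eq:rec}, as long as $x_i$ is defined, $x_i-x^*=p_i(A)(x_0-x^*)$ with $\deg p_i\le i$ and $p_i(0)=1$. More than $k$ distinct eigenvalues carry a nonzero component, so the method cannot terminate at any $i\le k$. Each $\pi_i$ with $i\le k$ is thus continuous in $\sigma$ wherever the earlier pivots are nonzero.

The matrix $\sigma A$ has norm $O(\sigma/n)$ and condition number $O(n^2)$. By Theorem~\ref{thm:rate}, all the pivots are positive for $\sigma\le\sigma_0$, where $\sigma_0>0$ is absolute. Let $\sigma_*$ be the supremum of those $\sigma$ such that $\pi_0,\dots,\pi_k$ are positive on $(0,\sigma]$. Then $\sigma_0\le\sigma_*\le1$, and Step 3 shows that these pivots are not all positive at $\sigma_*$. By continuity, the first one that is not positive, say $\pi_i$, equals zero.

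At $\sigma_*$, the matrix $B_{i+1}$ is singular. The residual $r_{i+1}$ is a nonzero multiple of $B_i(s_i-M_is_i)$, and $s_i^T(s_i-M_is_i)=\|s_i\|^2\neq0$. So the method breaks down. Moreover, by \eqref{eq:rec},
\[
\|s_{i+1}\|\ge\frac{1-\pi_i}{\pi_i}\,\|s_i\|\longrightarrow\infty\qquad\text{as }\sigma\uparrow\sigma_* .
\]

Finally, given $\beta\le1$, choose an admissible $n\asymp1/\beta$ with $C/n\le\beta$, and put $G=I-\sigma A/\beta$. For $\sigma\in[\sigma_*/2,\sigma_*]$ we have
\[
0\preceq G\preceq(1-c'\beta^2)I
\]
with an absolute constant $c'>0$. Hence \eqref{eq:setting} holds whenever $\beta\ge C_1\sqrt\kappa$ and $C_1$ is large enough. \qed

\end{document}
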